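\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Convergence Proof of Coarse Gradient Descent\\
for Two-Layer Networks with Binarized Activation}
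\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks with quantized activations are trained with coarse gradients, which arise when a surrogate replaces the vanishing derivative of the activation in the chain rule. For a two-layer network with binarized activation and Gaussian input, Yin, Zhang, Lyu, Osher, Qi and Xin showed that normalized coarse gradient descent decreases the population loss and drives both expected gradients to zero. We give a short, self-contained proof of this theorem under its original hypotheses. The loss is a quadratic polynomial in the output weights and the student--teacher angle, and each iteration changes that angle by an explicit arctangent. Sufficient descent then follows by expanding the quadratic. The proof never differentiates the loss in the first-layer weights, and its non-differentiable points need no separate treatment.
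\end{abstract}

\section{Introduction}
Quantizing the activations of a deep neural network makes inference cheaper, but it also makes the sample loss piecewise constant in the hidden weights. The usual remedy is the straight-through (ST) estimator \cite{hinton,bengio}, which back-propagates the derivative of a surrogate activation. Yin et al.\ \cite{bcgd} named the resulting direction the coarse gradient. Their main theorem \cite[Theorem 1]{bcgd} concerns a two-layer network with binarized activation and Gaussian data, with both layers trained. It says that from any initialization, normalized coarse gradient descent with a small step size decreases the population loss, and that the expected gradients tend to zero. The same method of proof was applied in \cite{ste} to the unnormalized iteration and to the clipped ReLU surrogate. Later work treats other settings, including classification \cite{long}, finite samples with binary weights \cite{jeong}, generalization \cite{ying} and wide deep networks \cite{eamaz}.

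\medskip

The proofs in \cite{bcgd,ste}, which are the only ones we know for this model with both layers trained, compare the coarse gradient with the true gradient in the first-layer weights. They require a Lipschitz estimate for the true gradient, a formula for the correlation of the two gradients, and a bound on the coarse gradient in terms of that correlation. They must also work around the points where the true gradient does not exist.

\medskip

The angle between the student and teacher filters offers another route. Reduction to such order parameters is classical in teacher--student models \cite{saad}. For ordinary ReLU networks, Brutzkus and Globerson \cite[Appendix C]{brutzkus} work in a half-plane determined by the teacher filter, and Du et al.\ \cite{du} observe that the inner product of the student and teacher output weights decides which way the angle moves. Closest to our argument is that of Dinh and Xin \cite[Lemmas 5.3 and 5.4]{dinh}, who study binarized activation with all output weights frozen at $1$. They note that the coarse gradient is then a multiple of the difference of the two filters and that the loss is linear in the angle, and they prove that the angle decreases. When the output weights are trained as well, the angle can move in either direction and the two updates interact. This leads us to ask: \emph{can the full theorem of \cite{bcgd} be read off from the motion of the angle?} We show that it can, in three steps:

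\begin{enumerate}
\item We compute the loss and both expected gradients together, from two Gaussian moments and a parity argument.
\item We obtain the exact change of the angle in one iteration by factoring a complex number.
\item We treat the angle as an independent variable. The loss becomes a quadratic polynomial, and its Taylor expansion gives sufficient descent.
\end{enumerate}
The last two steps replace Lemmas 2, 4, 5 and 7 of \cite{bcgd}, together with the integration along each step and the case distinction in the final proof there. The formulas in the first step are those of \cite{bcgd} in a simpler form. We also keep from that paper the induction on a sublevel set, the telescoping sum and the identity (\ref{eq:a}) below. All of these are proved here.

\medskip

Section \ref{sec:analysis} describes the model and states the lemmas and the theorem, and section \ref{sec:conclusion} concludes. The proofs are in the appendix.

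\bigskip

\noindent{\bf Notations.}
Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\I$ for the identity matrix, $\one$ for the all-ones vector, and $\odot$ for the entrywise product. Scalar functions act on vectors entrywise. The $i$-th row of $\Z$ is $\Z_i^\top$.

\section{Analysis of Coarse Gradient Descent in the Angle Variable}\label{sec:analysis}
The setting is that of \cite[section 5]{bcgd}. Let $\sigma(x)=1_{\{x>0\}}$, and let $\Z\in\R^{m\times n}$ have independent $\mathcal{N}(0,1)$ entries. Fix nonzero teacher weights $\bv^*\in\R^m$ and $\bw^*\in\R^n$ with $\|\bw^*\|=1$. The sample loss and the population loss are
\[
\ell(\bv,\bw;\Z)=\frac12\Big(\bv^\top\sigma(\Z\bw)-(\bv^*)^\top\sigma(\Z\bw^*)\Big)^2,
\qquad f(\bv,\bw)=\E\,[\ell(\bv,\bw;\Z)].
\]
The sample gradient in $\bv$, and the coarse gradient in $\bw$ given by the ReLU surrogate, are
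\begin{align*}
\frac{\partial\ell}{\partial\bv}(\bv,\bw;\Z)&=\sigma(\Z\bw)\Big(\bv^\top\sigma(\Z\bw)-(\bv^*)^\top\sigma(\Z\bw^*)\Big),\\
\bg(\bv,\bw;\Z)&=\Z^\top\big(\sigma(\Z\bw)\odot\bv\big)\Big(\bv^\top\sigma(\Z\bw)-(\bv^*)^\top\sigma(\Z\bw^*)\Big).
\end{align*}
Denote their expectations by $\bp:=\E\big[\frac{\partial\ell}{\partial\bv}\big]$ and $\bq:=\E[\bg]$. Normalized coarse gradient descent with step size $\eta>0$ is the iteration
\begin{equation}\label{eq:iter}
\bv^{t+1}=\bv^t-\eta\,\bp^t,\qquad
\bw^{t+1}=\frac{\bw^t-\eta\,\bq^t}{\|\bw^t-\eta\,\bq^t\|},
\end{equation}
where a superscript $t$ on any quantity means its value at $(\bv^t,\bw^t)$.

\subsection{Population Loss as a Quadratic Polynomial}
Let $\bw$ be a unit vector and $\theta\in[0,\pi]$ its angle with $\bw^*$. We abbreviate
\[
\rho=1-\frac{2\theta}{\pi},\qquad s=\bv^\top\bv^*,\qquad d=\one^\top(\bv-\bv^*),\qquad
a=\|\bv\|^2+d\,\one^\top\bv,\qquad \kappa=\frac{1}{2\sqrt{2\pi}}.
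\]
Note that $s$, $d$ and $a$ do not depend on $\bw$.

\begin{lem}\label{lem:formulas}
If $\|\bw\|=1$, then
\begin{equation}\label{eq:F}
f(\bv,\bw)=F(\bv,\theta):=\frac18\big(d^2+\|\bv\|^2+\|\bv^*\|^2-2\rho s\big),
\end{equation}
and
\begin{equation}\label{eq:pq}
\bp=\frac14\big(d\,\one+\bv-\rho\,\bv^*\big),\qquad \bq=\kappa\,(a\,\bw-s\,\bw^*).
\end{equation}
\end{lem}

Since $d$, $s$ and $\rho$ are affine functions of $(\bv,\theta)$, \emph{$F$ is a quadratic polynomial on $\R^{m+1}$}. Its Hessian is a constant matrix, whose norm we denote by $L$, and its gradient is
\begin{equation}\label{eq:gradF}
\nabla F(\bv,\theta)=\Big(\bp,\ \frac{s}{2\pi}\Big).
\end{equation}

\subsection{Angle Update and Convergence}
By (\ref{eq:gradF}), the update of $\bv$ is an ordinary gradient step for $F$. The next lemma shows that the angle also moves against its partial derivative $s/(2\pi)$. It includes the cases $\theta=0$ and $\theta=\pi$.

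\begin{lem}\label{lem:angle}
Suppose $\|\bw\|=1$ and $\eta\kappa(|a|+|s|)\le\frac12$. Then $\bw-\eta\bq$ is nonzero, and its angle with $\bw^*$ is $\theta+\delta$, where
\begin{equation}\label{eq:delta}
\delta=-\arctan\frac{\eta\kappa s\sin\theta}{D},\qquad
D:=1-\eta\kappa(a-s\cos\theta)\in\Big[\frac12,\frac32\Big].
\end{equation}
\end{lem}

These two lemmas yield the theorem of \cite{bcgd}.

\begin{thm}\label{thm}
For every initialization $(\bv^0,\bw^0)$ with $\|\bw^0\|=1$ there is $\eta_0>0$ with the following property. If $0<\eta<\eta_0$, then iteration (\ref{eq:iter}) is well defined, $f(\bv^{t+1},\bw^{t+1})\le f(\bv^t,\bw^t)$ for all $t\ge0$, and
\[
\lim_{t\to\infty}\Big\|\E\Big[\frac{\partial\ell}{\partial\bv}(\bv^t,\bw^t;\Z)\Big]\Big\|
=\lim_{t\to\infty}\big\|\E\big[\bg(\bv^t,\bw^t;\Z)\big]\big\|=0.
\]
\end{thm}

The constants in the proof are easy to track. They do not depend on $n$, and the decrease is strict unless both expected gradients vanish.

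\begin{cor}\label{cor}
Let $R=\|\bv^*\|+\sqrt{8f^0}$. Theorem \ref{thm} holds with $\eta_0=\frac{1}{(m+1)(1+R^2)}$, and for $0<\eta<\eta_0$,
\[
f^{t+1}\le f^t-\frac{\eta}{6(R^2+37)}\big(\|\bp^t\|^2+\|\bq^t\|^2\big).
\]
\end{cor}

\begin{rem}
Although we do not use the true gradient in $\bw$, it is easily recovered. For $\|\bw\|=1$ and $0<\theta<\pi$, the chain rule and Lemma \ref{lem:formulas} give
\[
\frac{\partial f}{\partial\bw}=\frac{s}{2\pi}\,\frac{(\cos\theta)\,\bw-\bw^*}{\sin\theta},
\qquad
\bq^\top\frac{\partial f}{\partial\bw}=\frac{\kappa s^2\sin\theta}{2\pi}\ge0.
\]
The second formula is the correlation identity of \cite[Lemma 4]{bcgd}.
\end{rem}

\begin{rem}
The Lipschitz estimate of \cite[Lemma 2]{bcgd} and \cite[Lemma 3]{ste} does not hold as stated. Take $n=2$, $\bv=\bv^*$, $\bw^*=(1,0)$ and $\bw_\pm=(\cos\varepsilon,\pm\sin\varepsilon)$ with small $\varepsilon>0$. The values of $\frac{\partial f}{\partial\bw}$ at $\bw_\pm$ are $\frac{1}{\pi}\|\bv^*\|^2\cos\varepsilon$ apart, while $\|\bw_+-\bw_-\|=2\sin\varepsilon$. The argument of \cite{bcgd} can be repaired by restricting the estimate to a half-plane bounded by $\R\bw^*$, as in \cite[Lemma C.5]{brutzkus}, and checking that each step stays in it. In the variables $(\bv,\theta)$ the Hessian is constant and there is nothing to estimate.
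\end{rem}

\section{Concluding Remarks}\label{sec:conclusion}
We gave a short proof of the convergence theorem of \cite{bcgd}. In terms of the output weights and the student--teacher angle, normalized coarse gradient descent is gradient descent on a quadratic polynomial, with step size $\eta$ for the weights and a step size of order $\eta\sin\theta$ for the angle. The factor $\sin\theta$ slows the angle near the ends of $[0,\pi]$. This is why the corners of the population loss at $\bw=\pm\bw^*$ do not obstruct descent.

\section*{Appendix}

\subsection*{A. Gaussian Preliminaries}
We need two classical moments. The second is Sheppard's formula, also known as Grothendieck's identity, and we recall its usual proof (see, e.g., \cite{gw}).

\begin{lem}\label{lem:gauss}
If $\bz\sim\mathcal{N}(\zero,\I)$ and $\bw,\bw^*$ are unit vectors at angle $\theta$, then
\[
\E\big[\bz\sign(\bz^\top\bw)\big]=4\kappa\,\bw,\qquad
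\E\big[\sign(\bz^\top\bw)\sign(\bz^\top\bw^*)\big]=\rho.
\]
\end{lem}

\begin{proof}
The component of $\bz$ orthogonal to $\bw$ is centered and independent of $\bz^\top\bw$, and $\E|\bz^\top\bw|=\sqrt{2/\pi}=4\kappa$. This gives the first identity. The second is clear if $\bw=\pm\bw^*$. Otherwise, the projection of $\bz$ onto the plane of $\bw$ and $\bw^*$ has a uniformly distributed direction. The two signs differ on two sectors of angle $\theta$, hence with probability $\theta/\pi$.
\end{proof}

\subsection*{B. Proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lem:formulas}}]
We split $\sigma$ into its even and odd parts, a standard device for symmetric inputs (cf.\ \cite{goel}). Put $\bx=\sign(\Z\bw)$, $\by=\sign(\Z\bw^*)$ and $u=\bv^\top\bx-(\bv^*)^\top\by$. Almost surely,
\[
\sigma(\Z\bw)=\tfrac12(\one+\bx),\qquad
\bv^\top\sigma(\Z\bw)-(\bv^*)^\top\sigma(\Z\bw^*)=\tfrac12(d+u).
\]
Each of $\Z_i$, $\bx$ and $u$ changes sign under $\Z\mapsto-\Z$, so a product of an odd number of them has mean zero. The triples $(\Z_i,x_i,y_i)$ are centered and independent, so in a product of two of them only terms from the same row contribute. Lemma \ref{lem:gauss} therefore gives
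\begin{align*}
8f&=\E\big[(d+u)^2\big]=d^2+\E[u^2]=d^2+\|\bv\|^2+\|\bv^*\|^2-2\rho s,\\
4\bp&=\E\big[(\one+\bx)(d+u)\big]=d\,\one+\E[\bx u]=d\,\one+\bv-\rho\,\bv^*,\\
4\bq&=\sum_{i=1}^m v_i\,\E\big[\Z_i(1+x_i)(d+u)\big]=\sum_{i=1}^m v_i\,\E\big[\Z_i(d\,x_i+u)\big]\\
&=4\kappa\sum_{i=1}^m v_i\big(d\,\bw+v_i\bw-v_i^*\bw^*\big)=4\kappa\,(a\,\bw-s\,\bw^*).\qedhere
\end{align*}
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Lemma \ref{lem:angle}}]
The hypothesis gives $|D-1|\le\frac12$ and $1-\eta\kappa a>0$. Embed the span of $\bw$ and $\bw^*$ isometrically in $\mathbb{C}$, with $\bw^*=1$ and $\bw=e^{\ii\theta}$. By (\ref{eq:pq}),
\[
\bw-\eta\bq=(1-\eta\kappa a)\,e^{\ii\theta}+\eta\kappa s=e^{\ii\theta}\big(D-\ii\,\eta\kappa s\sin\theta\big).
\]
The last expression is nonzero and has argument $\theta+\delta\in(-\frac\pi2,\frac{3\pi}{2})$. The middle expression has nonnegative imaginary part. Hence $\theta+\delta$ lies in $[0,\pi]$, and so it is the angle with $\bw^*$.
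\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Theorem \ref{thm}}]
Since $|\rho|\le1$, (\ref{eq:F}) gives $8f\ge(\|\bv\|-\|\bv^*\|)^2$. Thus $f\le f^0$ implies $\|\bv\|\le R:=\|\bv^*\|+\sqrt{8f^0}$. Choose $\eta_0>0$ such that
\begin{equation}\label{eq:eta}
\eta_0L\le\tfrac13,\qquad\text{and}\qquad
\eta_0\kappa(|a|+|s|)\le\tfrac12\quad\text{whenever }\|\bv\|\le R,
\end{equation}
and let $0<\eta<\eta_0$.

\medskip

\noindent\emph{Descent.} Suppose that the $t$-th iterate is defined and $f^t\le f^0$. Then Lemma \ref{lem:angle} applies, so the next iterate is defined and $(\bv^t,\theta^t)$ moves by $\bh^t:=(-\eta\bp^t,\delta^t)$. By (\ref{eq:delta}), $s^t\delta^t\le0$ and $|\delta^t|\le2\eta\kappa|s^t|$. Since $4\pi\kappa=\sqrt{2\pi}<3$, it follows from (\ref{eq:gradF}) that
\[
\nabla F(\bv^t,\theta^t)^\top\bh^t=-\eta\|\bp^t\|^2-\frac{|s^t|\,|\delta^t|}{2\pi}
\le-\eta\|\bp^t\|^2-\frac{|\delta^t|^2}{4\pi\kappa\eta}\le-\frac{\|\bh^t\|^2}{3\eta}.
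\]
Expanding the quadratic $F$, we obtain
\begin{equation}\label{eq:descent}
f^{t+1}-f^t\le-\frac{\|\bh^t\|^2}{3\eta}+\frac L2\|\bh^t\|^2\le-\frac{\|\bh^t\|^2}{6\eta}.
\end{equation}
By induction, (\ref{eq:descent}) and $\|\bv^t\|\le R$ hold for all $t$.

\medskip

\noindent\emph{Limits.} As $f\ge0$, summing (\ref{eq:descent}) shows that $\bh^t\to\zero$. Hence $\bp^t\to\zero$ and $\delta^t\to0$, and then $s^t\sin\theta^t\to0$ by (\ref{eq:delta}). To treat $\bq^t$, we read off from (\ref{eq:pq}) that
\begin{equation}\label{eq:a}
a=4\bv^\top\bp+\rho s,\qquad\text{so that}\qquad
\bq=4\kappa(\bv^\top\bp)\,\bw+\kappa s\,(\rho\bw-\bw^*).
\end{equation}
For $\theta\le\frac\pi2$ we have $\theta\le\frac\pi2\sin\theta$, and therefore
\[
\|\rho\bw-\bw^*\|\le(1-\rho)+\|\bw-\bw^*\|\le\frac{2\theta}{\pi}+\theta\le3\sin\theta.
\]
Replacing $\bw$ by $-\bw$ turns $\theta$ into $\pi-\theta$ and changes neither $\rho\bw$ nor $\sin\theta$, so $\|\rho\bw-\bw^*\|\le3\sin\theta$ for all $\theta\in[0,\pi]$. Since $4\kappa<1$, we conclude that
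\begin{equation}\label{eq:q}
\|\bq^t\|\le R\,\|\bp^t\|+3\kappa|s^t|\sin\theta^t,
\end{equation}
which tends to $0$.
\end{proof}

\bigskip

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
The Hessian of $F$ has diagonal blocks $\frac14(\I+\one\one^\top)$ and $0$, and off-diagonal block $\bv^*/(2\pi)$. As $\|\bv^*\|\le R$, we get
\[
3L\le\frac{3(m+1)}{4}+\frac{3R}{2\pi}\le(m+1)(1+R^2).
\]
If $\|\bv\|\le R$, then $|a|\le(2m+1)R^2$ and $|s|\le R^2$, so $2\kappa(|a|+|s|)\le(m+1)R^2$. The stated $\eta_0$ thus satisfies (\ref{eq:eta}).

Next, (\ref{eq:delta}) and (\ref{eq:eta}) give $|\tan\delta^t|\le1$, whence $|\tan\delta^t|\le\frac4\pi|\delta^t|$ and
\[
\eta\kappa|s^t|\sin\theta^t\le\tfrac32|\tan\delta^t|\le2|\delta^t|.
\]
By (\ref{eq:q}) and the Cauchy--Schwarz inequality, $\eta\|\bq^t\|\le R\eta\|\bp^t\|+6|\delta^t|\le\sqrt{R^2+36}\,\|\bh^t\|$. Hence $\eta^2(\|\bp^t\|^2+\|\bq^t\|^2)\le(R^2+37)\|\bh^t\|^2$, and the claim follows from (\ref{eq:descent}).
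\end{proof}

\end{document}
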